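# Induced *cis*-eQTL Edges Form an Empty or Cyclic Network under Birth–Death Gene Expression Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When every gene has its own *cis*-expression Quantitative Trait Locus (*cis*-eQTL), a simple rule orients regulation. Gene $i$ is declared a regulator of gene $j$ if the expression of $i$ and the *cis*-eQTL of $j$ are dependent given all other variables. This rule is correct for linear networks with independent noise that is constant in time. We ask what it returns when transcripts are made and degraded at random.

We consider fully observed, stationary birth–death networks with bounded counts, arbitrary positive production functions, first-order decay, and *cis*-eQTL that multiply production rates. For every such network, the graph returned is empty or contains a directed cycle, and it is empty only under detailed balance. For every such network and almost all allelic effects, *every* returned edge lies on a directed cycle, and a connected acyclic network is returned as strongly connected.

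The components of the returned graph nevertheless have an exact meaning. For $p$ genes, the stationary distributions at $2p-1$ generic, known vectors of *cis* effects determine all production functions and decay rates up to one unit of time per component. No further genotypes remove this ambiguity. For linear networks with independent white noise, the rule returns the off-diagonal pattern of an orthogonal matrix, and the block of the precision matrix that it uses is compatible with every causal ordering of the genes.

## Author Summary

Genetic variants are often used to decide which of two genes regulates the other. The usual argument says that once we know the expression of a regulator, its genotype tells us nothing more about its target. When expression fluctuates, the target also remembers earlier levels of the regulator, and the argument fails. We show that in a standard model of molecular noise this failure obeys a law: for almost all allelic effects, any group of genes that appears to send regulation also appears to receive it. The apparent feedback is informative. Given a rich enough set of known alleles, it marks exactly the genes whose relative turnover rates can be measured without a time course.

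## Introduction

Logsdon and Mezey [1] showed that a directed network, with or without feedback, can be read from an undirected one. In their linear model, the *cis*-eQTL of a gene is adjacent in the conditional independence network to that gene and to its regulators, and to no other gene. Their "Recovery" Theorem turns these induced edges into arrows, and they note that for acyclic graphs the argument extends beyond normal distributions. The same reasoning underlies tests of the chain from locus to regulator to target [2,3]. We call the directed graph produced by this rule the *induced network*.

The model in [1] has one error per gene and individual. It describes the equilibrium of a dynamical system whose errors stay fixed while the system settles [4,5]. Molecular noise does not stay fixed. The induced network is still defined in that case, so it is natural to ask which graphs it can be and what they measure.

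Stationary distributions are known to lose the conditional independences of the underlying graph. For diffusions, Boege et al. [6] showed that the independences guaranteed by a sparse drift are those that follow from the absence of common ancestors. Such a result says which independences hold for all parameter values. It does not restrict the patterns that particular values can produce. Our restrictions hold for every network in the model, however its nonlinear production functions are tuned.

A second line of work asks how much of the dynamics a stationary distribution determines. One distribution is not enough in general [7], although flux identities can recover the production function of a gene in special cases [8]. With perturbations, identification has been studied for linear diffusions [9,10] and for a class of nonlinear diffusions with small noise [9]. Our "Clock" Theorem gives the exact equivalence class for arbitrary production functions, with no small-noise approximation, from a number of genotypes that is optimal up to a constant factor.

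Several ingredients are classical. Partial balance, and the fact that it makes a stationary distribution insensitive to changes in rates, come from queueing theory [11,12]. The flux identity (5) is used in [8]. Completeness is a familiar hypothesis in nonparametric instrumental regression [13]; here we prove it. The link between response, fluctuation and irreversibility goes back at least to [14], and the antisymmetric decomposition used for linear systems is standard [15,16]. The new step is a converse: the absence of induced edges in one direction forces partial balance, and so forces their absence in the other.

## Results

### The gene expression network model

Gene $j$ has $y_j\in\{0,\dots,N_j\}$ transcripts, where the ceiling $N_j\ge1$ is arbitrary. The state changes by

$$y\to y+e_j\ \text{ at rate }\ \xi_jf_j(y),\qquad y\to y-e_j\ \text{ at rate }\ \theta_jy_j. \tag{1}$$

Here $e_j$ is a unit vector and $\theta_j>0$ is a decay rate. The production function $f_j$ is zero when $y_j=N_j$, and otherwise positive and unrestricted. Gene $i\ne j$ *regulates* gene $j$ if $f_j$ depends on $y_i$. Self-regulation is allowed and is not counted as a cycle.

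The multiplier $\xi_j>0$ is set by the *cis*-eQTL of gene $j$. Each observation consists of a genotype and one draw from the stationary distribution $\pi_\xi$.

For an example, take two genes with $N_j=\theta_j=1$. Let gene 1 switch on at rate $\xi_1$ and gene 2 at rate $1+y_1$, so that the only regulation is $1\to2$. Solving the four-state chain gives

$$\Pr(y_2=1\mid y_1=0)=\frac{4+2\xi_1}{8+3\xi_1}.$$

This depends on $\xi_1$, so the induced network contains the false edge $2\to1$. A stronger allele makes it more likely that gene 1 was on a moment ago.

### Induced edges close into cycles

No choice of production functions avoids this effect. Theorem 1 shows that a gene has no induced parents exactly when it carries no probability current. Such a gene also has no induced children, and it is regulated by every one of its neighbors in the undirected network. A nonempty acyclic graph is therefore never induced.

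For two genes, suppose the *cis*-eQTL of gene 1 is independent of $y_2$ given $y_1$ and the other locus. This is the usual signature of one-way regulation. In model (1) it occurs only if neither gene regulates the other or each regulates the other.

The "Circulation" Theorem extends the one-gene statement to sets. For almost all allelic effects, no induced edge enters a set of genes if and only if none leaves it. Every induced edge then lies on a directed cycle. If the true network is acyclic, each of its connected components becomes a single strongly connected component (Theorem 2).

### What the induced network measures

Suppose all production and decay rates in one component of the induced network are multiplied by a common factor. For the generic induced network, this leaves the stationary distribution of every genotype unchanged. The "Clock" Theorem shows that no other change of parameters does so.

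In particular, a connected acyclic network is determined, with all its nonlinearities and relative decay rates, up to a single unit of time. It is enough to know the stationary distributions at $2p-1$ generic, known vectors $\xi$, while $p/2$ vectors never suffice. If the decay rates are known, the genotypes of a two-allele cross with known effects determine all production functions, by an explicit recursion.

### The linear model

When the equations of [1] are driven by independent white noise, the induced network is the off-diagonal pattern of an orthogonal matrix (Theorem 3). In suitable units, the squared edge weights entering each gene have the same sum as those leaving it. The same weights are also produced by an acyclic network with any prescribed ordering of the genes.

White noise is not essential. In an acyclic linear network with independent stationary noise, any temporal fluctuation in an unregulated gene that has a target creates an induced cycle (Theorem 4).

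Step 3 of the algorithm in [1] keeps an edge only if the regulator is marginally independent of the target's *cis*-eQTL. This does not remove all false cycles. In the example after Theorem 3, one gene regulates two others. The two targets then appear to activate each other, and both false edges satisfy the condition that Step 3 tests.

## Discussion

The "Recovery" Theorem is correct in its own model. Our results show that its interpretation depends on the noise being slow. With birth–death noise, induced edges register a failure of balance, and an induced cycle is not evidence of feedback. In the linear model, the regression of expression on genotype is unaffected by the time scale of the noise, so methods that use only this regression escape the problem.

Model (1) assumes that all genes are observed, that transcripts are made one at a time, and that individuals of the same genotype share the same rates. It is closest to single-cell data, and we make no claim about the bulk yeast data analyzed in [1]. All of our results concern population distributions and give no sample size guarantees.

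Two questions remain open. We do not know whether the exceptional set of allelic effects in the "Circulation" Theorem is needed for sets of more than one gene. We also do not know whether the $2^p$ genotypes of a two-allele cross can always replace the $2p-1$ generic vectors when decay rates are unknown.

## Methods

### The network model

Let $\mathcal Y=\prod_j\{0,\dots,N_j\}$. A *network* is a pair $(f,\theta)$ as in (1). For a function $q$ on $\mathcal Y$, extended by zero outside $\mathcal Y$, define

$$J_j(y)=\xi_jf_j(y)q(y)-\theta_j(y_j+1)q(y+e_j),\qquad (G_jq)(y)=J_j(y-e_j)-J_j(y), \tag{2}$$

with $J_j=0$ outside $\mathcal Y$. For a set $S$ of genes, put $G_S=\sum_{j\in S}G_j$. The chain is irreducible, so $\pi_\xi$ is the unique probability vector satisfying

$$\sum_jG_j\pi_\xi=0. \tag{3}$$

It is positive, and it is a rational function of $\xi\in(0,\infty)^p$. When $q=\pi_\xi$, we call $J_j$ the *current* of gene $j$.

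Locus $j$ has a finite set $X_j$ of multipliers that contains $1$ and some $\beta_j\neq1$. Every combination in $X=\prod_jX_j$ has positive probability.

**Definition of the induced network:** For $i\ne j$, the graph $\mathcal R_X$ has the edge $i\to j$ if $y_i$ and $\xi_j$ are dependent given all other counts and genotypes. By positivity, this edge is absent if and only if

$$\pi_{\xi'}(y)/\pi_\xi(y)\ \text{ does not depend on }y_i \tag{4}$$

for all $\xi,\xi'\in X$ that differ only in coordinate $j$. The *generic induced network* $\mathcal R$ is defined by the same condition with $X$ replaced by $(0,\infty)^p$.

### Currents and balance

We use three properties that follow directly from (2).

- **(P1)** $G_S$ involves $\xi$ only through $\xi_S$, and it commutes with multiplication by any function of $y_{S^c}$.
- **(P2)** $\sum_{y_S}G_Sq=0$ for every $q$ and every fixed $y_{S^c}$.
- **(P3)** For fixed $y_{S^c}$, $G_S$ is the forward operator of an irreducible chain on $y_S$, the *frozen chain*. The same holds for $\sum_{j\in S}t_jG_j$ with all $t_j>0$.

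Sum (3) over all states with $y_j\le k$ and use (P2). This gives

$$\sum_{y:\,y_j=k}J_j(y)=0\quad\text{for every }k. \tag{5}$$

Summing (5) over $k$ gives

$$\xi_j\,\mathrm E_\xi f_j=\theta_j\,\mathrm E_\xi y_j. \tag{6}$$

Call $S$ *balanced* if $G_S\pi_\xi=0$ for all $\xi\in(0,\infty)^p$. By (3), $S$ is balanced if and only if $S^c$ is. By (P1) and (P3), $S$ is balanced exactly when $\pi_\xi(y_S\mid y_{S^c})$ is always the stationary distribution of the frozen chain.

**Lemma 1:** For any network, if $F:\mathcal Y\to\mathbb R$ satisfies $\mathrm E_\xi F=0$ for all $\xi\in(0,\infty)^p$, then $F=0$.

**Proof of Lemma 1:** Write $\pi_\xi(y)=\pi_\xi(0)\,\xi^y\mu_y$, where $\xi^y=\prod_j\xi_j^{y_j}$ and $\mu_0=1$. For $y\ne0$, Equation (3) becomes

$$\Big(\sum_j\theta_jy_j\Big)\mu_y-\sum_jf_j(y-e_j)\mu_{y-e_j}=\sum_j\xi_j\big[\theta_j(y_j+1)\mu_{y+e_j}-f_j(y)\mu_y\big],$$

with terms outside $\mathcal Y$ omitted. This is a square linear system for $(\mu_y)_{y\ne0}$.

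At $\xi=0$ the system is triangular when states are ordered by $|y|=\sum_jy_j$. Its diagonal is positive, and its solution is positive by induction on $|y|$. By Cramer's rule, each $\mu_y$ therefore extends analytically to a neighborhood of $\xi=0$, with $\mu_y(0)>0$.

The analytic function $\sum_yF(y)\xi^y\mu_y(\xi)$ vanishes for small positive $\xi$, so its Taylor series at $0$ is zero. If $F\ne0$, choose $y^*$ with $F(y^*)\ne0$ and $|y^*|$ minimal. The coefficient of $\xi^{y^*}$ is $F(y^*)\mu_{y^*}(0)\ne0$, a contradiction. ∎

**Lemma 2:** For any network, $\mathcal R_X\subseteq\mathcal R$. Equality holds whenever $\beta=(\beta_1,\dots,\beta_p)$ lies outside a Lebesgue null set that depends only on the network.

**Proof of Lemma 2:** The inclusion is immediate. Fix $i\neq j$, and let $\bar\beta$ be $\beta$ with coordinate $j$ replaced by $1$. If $i\to j$ is absent from $\mathcal R_X$, then $\pi_\beta/\pi_{\bar\beta}$ does not depend on $y_i$.

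This last condition is a finite system of rational equations in $\beta$. It therefore holds either on a null set or for all $\beta$. In the second case, dividing the ratios for two values of $\beta_j$ gives (4) for all positive $\xi,\xi'$ differing only at $j$, so the edge is absent from $\mathcal R$. Take the union of the null sets over the finitely many pairs $(i,j)$. ∎

### "Circulation" theorems

The first theorem has no exceptional allelic effects.

**Theorem 1:** For any network and any $X$, no edge of $\mathcal R_X$ enters gene $j$ if and only if the current $J_j$ vanishes identically for every $\xi\in X$. In that case:

1. No edge of $\mathcal R_X$ leaves $j$.
2. Gene $i$ regulates $j$ if and only if $y_i$ and $y_j$ are dependent given all other counts and the genotype.

Consequently $\mathcal R_X$ is empty or contains a directed cycle. It is empty exactly when all currents vanish for all $\xi\in X$ (detailed balance), and then all regulation is reciprocal.

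**Proof of Theorem 1:** Suppose no edge enters $j$. Take $\xi,\xi'\in X$ differing only at $j$, and put $r=\xi'_j/\xi_j\ne1$. Primes will denote quantities at $\xi'$. By (4), $\pi'=h(y_j)\pi$ for a positive function $h$.

Applying (5) to both genotypes gives $h(k+1)=r\,h(k)$ for $k<N_j$. Substituting in (2), we obtain $J'_j(y)=r\,h(y_j)J_j(y)$, and hence

$$(G'_j\pi')(y)=h(y_j)\big[J_j(y-e_j)-rJ_j(y)\big].$$

On the other hand, (3) and (P1) give

$$G_j'\pi'=-G_{\{j\}^c}(h\pi)=-h\,G_{\{j\}^c}\pi=h\,G_j\pi=h\,\big[J_j(y-e_j)-J_j(y)\big].$$

Thus $(r-1)J_j=0$, and the current vanishes.

Conversely, suppose $J_j=0$ for all $\xi\in X$. Then

$$\frac{\pi_\xi(y+e_j)}{\pi_\xi(y)}=\frac{\xi_jf_j(y)}{\theta_j(y_j+1)}\qquad(y_j<N_j), \tag{7}$$

and $G_{\{j\}^c}\pi_\xi=0$. By (P3), $\pi_\xi(y_{\{j\}^c}\mid y_j)$ does not depend on $\xi_j$, so no edge enters $j$.

The right side of (7) involves no other locus, which proves part 1. It depends on $y_i$ exactly when $f_j$ does, which proves part 2.

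A nonempty acyclic graph has a vertex with an outgoing edge and no incoming edge, and part 1 excludes this. If $\mathcal R_X$ is empty, part 2 applies to every gene. Conditional dependence is symmetric, so regulation is reciprocal. ∎

With two genes, $J_1=0$ gives $G_2\pi_\xi=0$, and hence $J_2=0$ by induction on $y_2$. This proves the two-gene statement in the Results.

**"Circulation" Theorem:** For any network and any set $S$ of genes, the following are equivalent:

- (a) No edge of $\mathcal R$ enters $S$ from $S^c$.
- (b) $S$ is balanced.
- (c) No edge of $\mathcal R$ leaves $S$ for $S^c$.

Hence every edge of $\mathcal R$ lies on a directed cycle. The same conclusions hold for $\mathcal R_X$ for almost all $\beta$.

**Proof of the "Circulation" Theorem:** We may assume that $S$ and $S^c$ are nonempty. Write $u=y_S$ and $z=y_{S^c}$.

Suppose (b) holds. Then $\pi_\xi(u\mid z)$ is the stationary distribution of the frozen chain, and it does not depend on $\xi_{S^c}$. Changing a locus outside $S$ therefore multiplies $\pi_\xi$ by a function of $z$ alone. This is (c). Applying the same argument to $S^c$ gives (a).

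Now suppose (a) holds. Fix $\xi_{S^c}$ and let $\xi_S$ vary. By (4), changing a locus in $S$ multiplies $\pi_\xi$ by a function of $u$ alone. Therefore

$$\pi_\xi(u,z)=m_\xi(u)\,c(z\mid u),$$

where $m_\xi$ is the marginal distribution of $u$, and the conditional distribution $c$ does not depend on $\xi_S$.

Sum (3) over $z$. The terms from $S^c$ vanish by (P2). What remains says that $m_\xi$ is the stationary distribution, at multipliers $\xi_S$, of the network on $S$ with the same decay rates and with production functions

$$\bar f_j(u)=\sum_zf_j(u,z)\,c(z\mid u).$$

These functions do not depend on $\xi_S$, so Lemma 1 applies to the family $m_\xi$.

Next put $F=G_{S^c}c$, regarding $c$ as a function on $\mathcal Y$. This also does not depend on $\xi_S$. By (P1) and (3),

$$m_\xi(u)F(u,z)=(G_{S^c}\pi_\xi)(u,z)=-(G_S\pi_\xi)(u,z).$$

Summing over $u$ and using (P2) gives $\sum_um_\xi(u)F(u,z)=0$ for every $z$ and every $\xi_S$. By Lemma 1, $F=0$, so $G_S\pi_\xi=0$. Since $\xi_{S^c}$ was arbitrary, (b) holds. Applying this implication to $S^c$ shows that (c) also implies (b).

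Finally, let $i\to j$ be an edge, and let $S$ be the set of genes reachable from $j$, including $j$. No edge leaves $S$, so none enters it. Hence $i\in S$, and the edge lies on a cycle. Lemma 2 transfers the result to $\mathcal R_X$. ∎

The connected components of $\mathcal R$ are thus strongly connected, and the balanced sets are exactly their unions.

**Theorem 2:** If the true regulatory graph is acyclic, then the components of $\mathcal R$ are its connected components, taken without regard to edge direction.

**Proof of Theorem 2:** A connected component of the true graph evolves independently of the other genes, so it is balanced. It remains to show that no true edge crosses the boundary of a balanced set $S$.

Suppose one does. Order the genes so that regulators precede their targets, and let $k$ be the first gene with a regulator on the other side of the boundary. Exchanging $S$ and $S^c$ if necessary, assume $k\notin S$. Let $U$ and $Z$ be the genes preceding $k$ in $S$ and in $S^c$, respectively. By the choice of $k$, genes in $U$ are regulated only from $U$, and genes in $Z$ only from $Z$.

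Fix $\xi$. Since $S$ is balanced, $\pi_\xi(y_U\mid y_{S^c})$ is the stationary distribution of the autonomous chain on $U$. Hence $y_U$ is independent of $y_{S^c}$.

Since $S^c$ is balanced, $\pi_\xi(y_Z,y_k\mid y_S)$ is the stationary distribution of the chain on $Z\cup\{k\}$ with $y_U$ frozen. It depends on $y_S$ only through $y_U$, so it equals $\pi_\xi(y_Z,y_k\mid y_U)$. By the independence just shown, it is the same positive distribution $\rho$ for every $y_U$.

Take two values of $y_U$, and let $\delta(y_Z,y_k)$ be the difference between the corresponding values of $f_k$. No other rate of the chain on $Z\cup\{k\}$ differs. Subtracting the two stationary equations gives

$$(\delta\rho)(y_Z,y_k)=(\delta\rho)(y_Z,y_k-1),$$

where the right side is zero at $y_k=0$. Thus $\delta=0$, and $k$ has no regulator in $S$. This is a contradiction. ∎

### Equivalence and recovery

**"Clock" Theorem:** Fix a network $(f,\theta)$, and compare it with networks $(f',\theta')$ on the same state space at the same multipliers.

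1. The two networks have the same $\pi_\xi$ for all $\xi$ if and only if $f'_j=\tau_jf_j$ and $\theta'_j=\tau_j\theta_j$, where $\tau_j>0$ is constant on each component of $\mathcal R$.
2. If $\theta'=\theta$, agreement at any $p$ linearly independent vectors $\xi$ implies $f'=f$.
3. For almost every choice of $2p-1$ vectors $\xi$, every network that agrees with $(f,\theta)$ at these vectors agrees with it at all $\xi$. No choice of $m\le\sum_jN_j/(N_j+1)$ vectors has this property.

**Proof of the "Clock" Theorem:**

*Part 1.* Components are balanced, so such a rescaling preserves (3).

Conversely, suppose the distributions agree, and put $\tau_j=\theta'_j/\theta_j$. Equation (6) for both networks gives $\mathrm E_\xi(f_j'-\tau_jf_j)=0$ for all $\xi$. By Lemma 1, $f'_j=\tau_jf_j$. Therefore $\sum_j\tau_jG_j\pi_\xi=0$.

Let $t_1<\dots<t_s$ be the distinct values of $\tau$, with level sets $S_1,\dots,S_s$. We show by induction that each level set is balanced. Suppose $S_1,\dots,S_{a-1}$ are balanced and $a<s$. Subtracting $t_a$ times (3) leaves

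$$\sum_{b>a}(t_b-t_a)\,G_{S_b}\pi_\xi=0.$$

Put $T=S_1\cup\dots\cup S_a$. By (P1) and (P3), $\pi_\xi(y_{T^c}\mid y_T)$ is the stationary distribution of an irreducible chain whose rates do not involve $\xi_T$. So no edge of $\mathcal R$ enters $T$.

The "Circulation" Theorem shows that $T$ is balanced, and hence so is $S_a$. The last set $S_s$ is balanced by (3). Every level set is therefore a union of components.

*Part 2.* Equation (3) at state $y$ reads

$$\sum_j\xi_jf_j(y)=\sum_j\frac{\xi_jf_j(y-e_j)\pi_\xi(y-e_j)+\theta_j(y_j+1)\pi_\xi(y+e_j)}{\pi_\xi(y)}-\sum_j\theta_jy_j. \tag{8}$$

The right side involves production rates only at states of smaller total count. Given $\theta$, any $p$ linearly independent vectors $\xi$ thus determine $f_1(y),\dots,f_p(y)$, by induction on $|y|$. In a two-allele cross, the all-reference genotype and its $p$ single-locus variants span $\mathbb R^p$, so they suffice.

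*Part 3.* Let $V$ be the vector space of all real arrays $(f',\theta')$ with $f'_j(y)=0$ when $y_j=N_j$. With $\pi_\xi$ held at its true value, (8) is a homogeneous linear system on $V$. Let $K(\xi)$ be its solution space, and put $K_\infty=\bigcap_\xi K(\xi)$. A network agrees with $(f,\theta)$ at $\xi$ exactly when it belongs to $K(\xi)$.

The recursion in part 2 applies to real arrays. After $p$ linearly independent vectors, the intersection $K$ of the solution spaces therefore has dimension at most $p$. Also $\dim K_\infty\ge1$, since $K_\infty$ contains $(f,\theta)$.

If $K\ne K_\infty$, choose $v\in K\setminus K_\infty$. The condition $v\in K(\xi)$ is a nontrivial system of rational equations in $\xi$, so it fails for almost every $\xi$. Almost every additional vector thus lowers $\dim K$, until $K=K_\infty$. At most $p-1$ additional vectors are needed, and Fubini's theorem gives the first claim.

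For the second claim,

$$\dim V=|\mathcal Y|\sum_j\frac{N_j}{N_j+1}+p.$$

Each vector imposes at most $|\mathcal Y|-1$ independent conditions, by (P2). With $m\le\sum_jN_j/(N_j+1)$ vectors, the solution space has dimension greater than $p\ge\dim K_\infty$. Adding a small solution outside $K_\infty$ to $(f,\theta)$ gives a network that agrees at these vectors but not at all $\xi$. ∎

### Linear networks

As in [1], let $\boldsymbol\Lambda$ be the matrix of regulatory effects, with unit diagonal, and let $\mathbf B$ be an invertible diagonal matrix of *cis* effects of the genotypes $x$. Let $\boldsymbol\Theta$ be the positive diagonal matrix of turnover rates. Consider

$$\dot y=-\boldsymbol\Theta\big(\boldsymbol\Lambda^{\mathsf T}y-\mathbf Bx-\varepsilon(t)\big), \tag{9}$$

where the components of $\varepsilon$ are independent, centered, stationary Gaussian noises, independent of $x$. Assume that all eigenvalues of $\mathbf A=\boldsymbol\Theta\boldsymbol\Lambda^{\mathsf T}$ have positive real part. Noise that is constant in time gives the model of [1].

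Given $x$, the stationary distribution is normal with mean $\boldsymbol\Lambda^{-\mathsf T}\mathbf Bx$ and some covariance $\mathbf C$. The expression–genotype block of the precision matrix is

$$\boldsymbol\Sigma_{yx}=-\mathbf C^{-1}\boldsymbol\Lambda^{-\mathsf T}\mathbf B=-(\mathbf{AC})^{-1}\boldsymbol\Theta\mathbf B. \tag{10}$$

The induced network has the edge $i\to j$ when entry $(i,j)$ of this block is nonzero.

**Theorem 3:** Suppose $\boldsymbol\Theta\varepsilon$ is white noise of intensity $2\mathbf D$, with $\mathbf D$ positive diagonal. Put $\mathbf M=\mathbf D^{1/2}(\mathbf{AC})^{-1}\mathbf D^{1/2}$, which has the same zero pattern as $\boldsymbol\Sigma_{yx}$.

1. The matrix $2\mathbf M-\mathbf I$ is orthogonal. In particular, $\sum_{i\ne j}M_{ij}^2=\sum_{i\ne j}M_{ji}^2$ for every $j$, and every induced edge lies on a directed cycle.
2. For every ordering of the genes, some acyclic network consistent with that ordering, with the same $\boldsymbol\Theta$, $\mathbf D$ and $\mathbf B$, has the same $\boldsymbol\Sigma_{yx}$.

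**Proof of Theorem 3:** The covariance satisfies $\mathbf{AC}+\mathbf{CA}^{\mathsf T}=2\mathbf D$. Hence $\mathbf M^{-1}=\mathbf I+\mathbf Q$ with $\mathbf Q$ antisymmetric, and

$$2\mathbf M-\mathbf I=(\mathbf I-\mathbf Q)(\mathbf I+\mathbf Q)^{-1}$$

is orthogonal. Row $j$ and column $j$ have the same norm, which gives the stated identity. Summing it over any set of genes shows that the squared weight entering the set equals the squared weight leaving it. The reachability argument in the "Circulation" Theorem completes part 1.

For part 2, relabel the genes in the given order. The matrix $\mathbf P=\mathbf{AC}$ has a positive definite symmetric part, so its leading principal minors are positive. Thus $\mathbf P=\mathbf{LEU}$, with $\mathbf L$ unit lower triangular, $\mathbf U$ unit upper triangular, and $\mathbf E$ positive diagonal. Define

$$\mathbf A'=\mathbf L\boldsymbol\Theta\mathbf U^{-\mathsf T},\qquad \mathbf C'=\mathbf U^{\mathsf T}\boldsymbol\Theta^{-1}\mathbf E\mathbf U.$$

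Then $\mathbf A'$ is lower triangular with diagonal $\boldsymbol\Theta$, so it defines a stable acyclic network. Moreover, $\mathbf C'$ is positive definite and $\mathbf A'\mathbf C'=\mathbf P$. Since $\mathbf P+\mathbf P^{\mathsf T}=2\mathbf D$, the matrix $\mathbf C'$ is the stationary covariance of this network. By (10), $\boldsymbol\Sigma_{yx}$ is unchanged. ∎

**Example:** Take three genes with unlinked loci and $\boldsymbol\Theta=\mathbf D=\mathbf I$. Let gene 1 regulate genes 2 and 3 with the same strength $w\neq0$. The covariance equation gives $Q_{12}=Q_{13}=w/2$ and $Q_{23}=0$, so

$$\mathbf M=\mathbf I+\frac{\mathbf Q^2-\mathbf Q}{1+w^2/2}.$$

The rule of [1] reports the effects $2\to3$ and $3\to2$, each of size

$$-M_{23}/M_{33}=\frac{w^2}{4+w^2}.$$

Yet $y_2$ is independent of $x_3$, and $y_3$ is independent of $x_2$.

**Theorem 4:** In (9), suppose the true network is acyclic and each $\varepsilon_j$ is mean-square continuous with finite positive variance. If an unregulated gene has a target and its noise is not constant in time, then the induced network contains a directed cycle.

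**Proof of Theorem 4:** First, $\mathbf C$ is invertible. In any nonzero linear combination of the genes, the last gene involved in the causal order contributes an independent term of positive variance.

Call the unregulated gene 1. Let $k$ be the first of its proper descendants in a causal order, and put $\lambda=-\Lambda_{1k}\ne0$. Given $x$, all other regulators of $k$ are independent of $y_1$.

Let $\nu$ be the spectral measure of the centered process $y_1$. It has positive mass away from zero, because $\varepsilon_1$ is not constant. Filtering $y_1$ through the equation for gene $k$ gives

$$(\boldsymbol\Lambda^{\mathsf T}\mathbf C)_{1k}=C_{1k}=\lambda\int\frac{\theta_k^2}{\theta_k^2+\omega^2}\,d\nu(\omega)\ne0,$$

$$(\boldsymbol\Lambda^{\mathsf T}\mathbf C)_{k1}=C_{1k}-\lambda C_{11}=-\lambda\int\frac{\omega^2}{\theta_k^2+\omega^2}\,d\nu(\omega)\ne0.$$

So $\boldsymbol\Lambda^{\mathsf T}\mathbf C$ is not triangular in any ordering of the genes. Neither is $\boldsymbol\Sigma_{yx}=-(\boldsymbol\Lambda^{\mathsf T}\mathbf C)^{-1}\mathbf B$, and its graph therefore contains a cycle. ∎
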